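# Vector Quantile Regression with Heavy Tails: A Sharp Threshold for Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional vector quantile function of an outcome $Y\in\mathbb R^d$ is unique without any moment condition. For its linear model, *vector quantile regression* (VQR), Carlier, Chernozhukov and Galichon proved uniqueness under second moments and a specification assumption. We determine how heavy the tails of $Y$ may be. A solution of VQR, defined by the pointwise optimality relation, exists for every distribution of $Y$. Suppose that the regressors are bounded, the reference distribution is uniform on the cube, and $Y$ has a conditional density. Then, however misspecified the model is, the solution is unique and the sample linear program is consistent whenever
$$\mathrm P(\|Y\|>t)=o\big(t^{-d/(d+1)}\big).$$
In every dimension, uniqueness can fail if $o$ is replaced by $O$. For $d\ge2$ it then fails even among smooth, strictly convex quasi-linear representations, and the exponent cannot be lowered even for correctly specified models. We also treat unbounded regressors and other reference distributions, including the normal one.

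## 1. Introduction

One reason to use quantile regression [7] is that it tolerates heavy tails. The conditional vector quantile function of Carlier, Chernozhukov and Galichon [2, Theorem 2.1] shares this property. It is built on McCann's theorem [8], so it exists and is unique whatever the tails of the outcome.

The linear model of [2] seeks a representation
$$Y=\beta(U)^\top X,\qquad U\sim F_U,\qquad \mathrm E(X\mid U)=\mathrm EX. \tag{1.1}$$
Here $X$ is a vector of regressors, $F_U$ is a reference distribution, and $u\mapsto\beta(u)^\top x$ is the gradient of a strictly convex function. The main theorem on this model [2, Theorem 3.1] assumes that (1.1) holds and that $Y$ and $U$ have second moments. It concludes that the representation is unique and that $U$ solves
$$\max_V\{\mathrm E\,V^\top Y:\ V\sim F_U,\ \mathrm E(X\mid V)=\mathrm EX\}. \tag{1.2}$$
Later work removed the specification assumption for compactly supported data [3, 4], and treated an entropic version of (1.2) under second moments [6].

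McCann's theorem and the scalar case both suggest that the moments should be removable altogether. We show that this is true for existence and false for uniqueness, and we locate the threshold. For the uniform reference distribution on $(0,1)^d$ it is the tail $t^{-d/(d+1)}$. In particular, VQR is identified for Cauchy outcomes and for somewhat heavier ones, although the objective in (1.2) may then be undefined. At the threshold, for $d\geq 2$, one distribution of $(X,Y)$ can have two different smooth representations (1.1).

The positive results rest on an estimate that bounds the tail of the dual potential by the tail of $Y$. The negative results rest on an explicit construction near two opposite vertices of the cube. Section 2.4 compares them with earlier work and credits the ideas we borrow.

### 1.1. Plan of the paper

Section 2 gives the existence, uniqueness and variational results. Section 3 shows that the tail condition is sharp. Section 4 deduces consistency of the discretized program. The theorems are proved in the Appendix.

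## 2. Vector Quantile Regression without a Mean

### 2.1. Regression Ranks

Let $Y$ take values in $\mathbb R^d$, and let $X$ take values in $\mathbb R^p$ with first component 1. Let $F_U$ be a probability distribution on $\mathbb R^d$ with support $\mathcal U$. The probability space is enlarged whenever an independent randomization is needed. Throughout the paper we assume:

- **(R)** *$\mathrm E\|X\|<\infty$, and $\alpha^\top X=0$ a.s. only for $\alpha=0$.*

The second part can always be arranged by deleting redundant regressors. Write $\bar x=\mathrm EX$. We call $V$ *admissible* if $V\sim F_U$ and $\mathrm E(X\mid V)=\bar x$.

An admissible $U$ is a *regression rank*, or simply a *rank*, if there are a Borel set $\mathcal U_B\subset\mathcal U$ of full $F_U$-measure and a Borel map $B:\mathcal U_B\to\mathbb R^p$ such that, almost surely,
$$G(v):=(B(v)-B(U))^\top X-(v-U)^\top Y\ \ge\ 0\qquad\text{for all }v\in\mathcal U_B. \tag{2.1}$$
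We call $B$ a *potential* of $U$.

Relation (2.1) says that $Y$ is a subgradient of $v\mapsto B(v)^\top X$ at $U$. It is the complementary slackness relation for (1.2) and its dual, obtained for bounded data in [3]. We take it as the definition because it involves no expectation of $Y$.

**Theorem 2.1 (Existence and Stability of Ranks).** *Let $F_U$ and the distribution of $Y$ be arbitrary.*

*(i) A regression rank exists.*

*(ii) Let $(X_n,Y_n)\to(X,Y)$ in law, with $\|X_n\|$ uniformly integrable, and let $F_n\to F_U$ weakly. Let $U_n$ be a rank for $(X_n,Y_n)$ with reference distribution $F_n$. Then every subsequential limit law of $(X_n,Y_n,U_n)$ is the law of $(X,Y,U)$ for some rank $U$.*

### 2.2. Uniqueness under Fractional Tail Conditions

We use four conditions from [2], none of which is a standing assumption.

- **(M)** *$Y$ and $F_U$ have finite second moments.*
- **(C)** *Given $X$, the vector $Y$ has a Lebesgue density.*
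- **(QL)** *$F_U$ has a density and convex support, and (1.1) holds with $\beta=\mathrm DB$. Here $B$ is $C^1$ on the interior of $\mathcal U$, and $B(\cdot)^\top x$ is strictly convex for each $x$ in the support of $X$.*
- **(L)** *Condition (QL) holds with $U$ independent of $X$.*

In (QL) we require smoothness only in the interior of $\mathcal U$. Smoothness on all of a compact $\mathcal U$ would force $Y$ to be bounded whenever $X$ is. The vector $U$ in (QL) is a rank with potential $B$.

The permitted tails depend on how much mass $F_U$ places near its extreme points. Let $\sigma(y)=\sup_{u\in\mathcal U}u^\top y$, and consider the following condition.

- **(K)** *$\mathcal U$ is compact, and there are $\kappa,c>0$ such that $F_U\{u:\sigma(y)-u^\top y\le r\}\ge cr^\kappa$ for all unit vectors $y$ and all $r\in(0,1]$.*

Under (K) we put $q=\kappa/(\kappa+1)$.

**Example 2.1 (Cube and Ball).** The uniform distribution on the cube satisfies (K) with $\kappa=d$, so that $q=d/(d+1)$. The same holds for any density bounded away from zero on a convex body. The uniform distribution on a ball has $\kappa=(d+1)/2$, so that $q=(d+1)/(d+3)$. ∎

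We consider three alternatives to (M).

- **(T1)** *Condition (K) holds and $\mathrm E\big(\|Y\|^q\|X\|^{1-q}\big)<\infty$.*
- **(T2)** *Condition (K) holds, $X$ is bounded, and $\mathrm P(\|Y\|>t)=o(t^{-q})$ as $t\to\infty$.*
- **(T3)** *$F_U=N(0,I_d)$, $X$ is bounded, and $\mathrm P(\|Y\|>t)=o(t^{-1}\sqrt{\log t})$ as $t\to\infty$.*

**Theorem 2.2 (Uniqueness of Ranks).** *Suppose that one of (T1), (T2), (T3), (M) holds.*

*(i) A potential of any rank is a potential of every rank.*

*(ii) Under (C), any two ranks are equal a.s., and the rank is a measurable function of $(X,Y)$.*

*(iii) Under (QL), the vector $U$ in (1.1) is a.s. the only rank. Any other quasi-linear representation $Y=\bar\beta(\bar U)^\top X$ has $\bar U=U$ and $\bar\beta(U)^\top X=\beta(U)^\top X$ a.s. Under (L), it also has $\bar\beta(U)=\beta(U)$ a.s.*

This is the main positive result. With bounded regressors, each of (T1)–(T3) admits Cauchy outcomes. The case (M) is included so that Theorems 2.2 and 2.3 together contain all of [2, Theorem 3.1].

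### 2.3. Regression Ranks as Optimal Transport

Under (T1) the program (1.2) remains meaningful after subtracting a term that does not depend on $V$:
$$\min_V\{\mathrm E(\sigma(Y)-V^\top Y):\ V\text{ admissible}\}. \tag{2.2}$$
The integrand is nonnegative. For the cube it is the sum of check functions $\sum_j\{(1-V_j)Y_j^++V_jY_j^-\}$.

**Theorem 2.3 (Variational Characterization).**

*(i) Under (T1), the value of (2.2) is finite, and its minimizers are exactly the ranks.*

*(ii) Under (M), the maximizers of (1.2) are exactly the ranks.*

### 2.4. Overview of Earlier Results

The closest results are dual attainment theorems for (1.2). Carlier, Chernozhukov and Galichon [3] assume that the outcome and the nonconstant regressors have a bounded joint density on a bounded convex set, locally bounded away from zero. Carlier, Malamut and Sylvestre [4] dispense with the density, within a general theory of moment constraints on compact spaces. Kato and Wang [6] allow unbounded supports in the entropic problem and assume second moments. None of these results applies to an outcome without a mean.

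Our existence proof follows McCann's strategy [8] of passing a pointwise relation to the limit from discrete problems. The additional step is to prove tightness of the vector-valued potentials without moments.

The obstacle to uniqueness is related to an observation of Simons [11]. He showed by truncation that the expectation of a sum of two nonintegrable variables, when it exists, is determined by their marginals. He also showed that this fails for three variables. Puccetti, Rigo, Wang and Wang [10] give explicit examples and study the Cauchy case. Our uniqueness proof ends with a truncation of this kind, and our counterexamples realize the three-variable phenomenon within a regression model.

Two other counterexamples are related in spirit. Petrache [9] constructs cyclically monotone multi-marginal plans that are not optimal, for specially designed costs. De Giorgi [5] shows that elliptic systems can have singular solutions that are impossible for scalar equations.

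## 3. Sharpness of the Tail Condition

### 3.1. Failure of Identification

**Theorem 3.1 (The Threshold $d/(d+1)$).** *Let $F_U$ be uniform on $(0,1)^d$.*

*(i) For every $d\ge1$ there is a pair $(X,Y)$ satisfying (R) and (C), with $X$ taking finitely many values and*
$$\mathrm P(\|Y\|>t)=O\big(t^{-d/(d+1)}\big),$$
*that has two ranks $U,\bar U$ with $\mathrm P(U\ne\bar U)>0$. For $d\ge2$, both ranks satisfy (QL) with $C^\infty$ coefficients $\beta,\bar\beta$, and $\beta(U)^\top X\ne\bar\beta(U)^\top X$ with positive probability.*

*(ii) For every $d\ge2$ and $0<a<d/(d+1)$ there is a pair $(X,Y)$ satisfying (R), (C) and (L), with $X$ taking finitely many values and $\mathrm E\|Y\|^a<\infty$, that has a rank different from the one in (L).*

Part (i) shows that, for the cube, the exponent in (T1) cannot be lowered and the $o$ in (T2) cannot be replaced by $O$. For $d\ge2$, it also shows that the uniqueness assertion of [2, Theorem 3.1] is false without a tail condition. Part (ii) shows that correct specification does not improve the exponent.

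**Remark 3.1 (Origin of the Exponent).** At distance $r$ from a vertex of the cube, a potential of size $r^{-d}$ just fails to be integrable. Its gradient has size $t=r^{-d-1}$ on a set of volume $r^d=t^{-d/(d+1)}$. ∎

**Remark 3.2 (Scope).** We prove sharpness for the cube only. The examples use a finite number of regressors, which we have not tried to minimize. ∎

### 3.2. Comparison with Scalar Quantile Regression

The restriction $d\ge2$ in the second half of Theorem 3.1(i) is necessary. Let $d=1$, take two quasi-linear representations, and fix $t\in(0,1)$. The event $\{U>t\}$ equals $\{Y>\beta(t)^\top X\}$, and likewise for $\bar U$. Hence
$$(\beta(t)-\bar\beta(t))^\top X\,\big(1\{\bar U>t\}-1\{U>t\}\big)$$
is positive whenever the indicators differ. It has mean zero by admissibility, so $U=\bar U$ a.s. This is the classical argument that treats one quantile level at a time [7], and it needs no moment of $Y$. Theorem 3.1 shows that its conclusion does not extend to vector outcomes.

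## 4. Consistency of the Discretized Program

Given points $(x_j,y_j)$ with masses $\nu_j$ and grid points $u_i$ with masses $\mu_i$, VQR is computed in [2, Section 4] from
$$\max_{\pi\ge0}\ \sum_{i,j}\pi_{ij}u_i^\top y_j:\qquad \sum_i\pi_{ij}=\nu_j,\qquad \sum_j\pi_{ij}x_j=\mu_i\sum_j\nu_jx_j. \tag{4.1}$$
The product measure is feasible. Linear programming duality gives multipliers with $\psi_j+B(u_i)^\top x_j\ge u_i^\top y_j$, with equality on the support of every optimal $\pi$. Thus every optimal $\pi$ defines a rank for the discrete data.

**Corollary 4.1 (Consistency).** *Suppose that one of (T1), (T2), (T3), (M) holds, together with (C) or (QL). Let $\pi_n$ solve (4.1) for the first $n$ terms of an i.i.d. sequence distributed as $(X,Y)$, and for grids whose distributions converge weakly to $F_U$. Then, almost surely, $\pi_n$ converges weakly to the law of $(X,Y,U)$, where $U$ is the unique rank.*

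Indeed, almost surely the empirical laws converge weakly, together with their first absolute moments in $x$. The sequence $\pi_n$ is then tight. Theorem 2.1(ii) applies to each of its limit points, and Theorem 2.2 shows that they coincide.

## Appendix A: Proofs for Section 2

The letters $c,C$ denote positive constants that may change from line to line.

### A.1. Proof of Theorem 2.1

We begin with (ii). Let $B_n$ be a potential of $U_n$, and put $A_n=B_n(U_n)$.

*Step 1: after subtracting constant vectors, $(A_n)$ is tight.* Fix $n$, and take $N$ independent copies $(X^i,Y^i,U^i,A^i)$ of $(X_n,Y_n,U_n,A_n)$. Set
$$M=\max_{i,j}\|A^i-A^j\|,\qquad H_{ij}=(A^j-A^i)^\top X^i,\qquad \gamma=\min_{\|\alpha\|=1}\sum_i|\alpha^\top X^i|.$$
By (2.1),
$$H_{ij}^-\le\min\big(M\|X^i\|,\ \|Y^i\|\,\|U^i-U^j\|\big).$$
If the pair $(j,k)$ attains $M$, then
$$M\gamma\le\sum_i|H_{ij}-H_{ik}|\le\sum_{i,l}|H_{il}|.$$
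By mean independence, $\sum_{i,j}H_{ij}$ has conditional mean zero given $U^1,\dots,U^N$. Therefore, for $t>0$,
$$\mathrm E(\gamma;\,M>t)\le2\,\mathrm E\Big(\sum_{i,j}\frac{H_{ij}^-}{M};\,M>t\Big)\le2N^2\,\mathrm E\min\Big(\|X^1\|,\frac{\|Y^1\|\,\|U^1-U^2\|}{t}\Big).$$
For fixed $N$, the right side tends to zero as $t\to\infty$, uniformly in $n$. This follows from uniform integrability of $X_n$ and tightness of $(Y_n,U_n)$.

By (R), an infinite i.i.d. sample from the law of $X$ spans $\mathbb R^p$ a.s. Also, $\gamma$ is a continuous function of $X^1,\dots,X^N$. Given $\varepsilon>0$, we can therefore choose $N$ and $\delta>0$ such that $\mathrm P(\gamma\le\delta)<\varepsilon$ for all large $n$. It follows that $\mathrm P(M>t)<2\varepsilon$ for all large $n$ and $t$.

Thus $A^1-A^2$ is tight as $n$ varies. By the symmetrization inequality, $A_n$ minus its vector of coordinatewise medians is tight. Subtracting a constant vector from $B_n$ does not affect (2.1).

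*Step 2: passage to the limit.* Along a further subsequence, $(X_n,Y_n,U_n,A_n)$ converges in law to some $(X,Y,U,A)$. We have $U\sim F_U$. Uniform integrability, applied with bounded continuous test functions, gives $\mathrm E(X\mid U,A)=\bar x$.

The inequality $(A^2-A^1)^\top X^1\ge(U^2-U^1)^\top Y^1$ between two independent copies defines a closed set, so it also holds in the limit. Let $\Sigma$ be the support of $(U,A)$. By Fubini's theorem and continuity, almost surely
$$(a-A)^\top X\ge(v-U)^\top Y\qquad\text{for all }(v,a)\in\Sigma. \tag{A.1}$$

*Step 3: choice of a potential.* Let $\xi$ be uniform on $(0,1)$ and independent of $(X,Y,U,A)$. Choose a Borel map $\mathsf a$ such that $A'=\mathsf a(U,\xi)$ has the same conditional law given $U$ as $A$.

By (A.1), $(A'-A)^\top X\ge0$. Its conditional mean given $(U,A,\xi)$ is $(A'-A)^\top\bar x$. This variable is nonnegative and symmetrically distributed, hence zero. Therefore $(A'-A)^\top X=0$ a.s.

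By Fubini's theorem there is a value $\xi_0$ for which $B=\mathsf a(\cdot,\xi_0)$ satisfies $(U,B(U))\in\Sigma$ and $B(U)^\top X=A^\top X$ a.s. Now (A.1) gives (2.1) with $\mathcal U_B=\{v:(v,B(v))\in\Sigma\}$. This proves (ii).

For (i), approximate $(X,Y)$ and $F_U$ by finitely supported distributions, keeping the intercept and $\|X_n\|\le\|X\|$. The finite programs (4.1) provide ranks. Their joint laws are tight, and (ii) applies. ∎

### A.2. Two Estimates for Potentials

Fix a rank $U$ with potential $B$, and define
$$\varphi=B^\top\bar x,\qquad \Psi=B(U)^\top X,\qquad m(s)=\mathrm P(\|B(U)\|>s).$$
On each event $\{\|B(U)\|\le t\}$, the variable $\Psi$ is integrable and $\mathrm E(\Psi\mid U)=\varphi(U)$.

**Lemma A.1.** *There is $c_0\in(0,1]$ such that $c_0\|B(v)\|\le\varphi(v)+C(1+\|v\|)$ on $\mathcal U_B$.*

*Proof.* Let $\mathcal C$ be the convex cone of vectors $x$ for which $B(v)^\top x/(1+\|v\|)$ is bounded below on $\mathcal U_B$. By (2.1), $X\in\mathcal C$ a.s.

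Suppose that $\bar x$ is not interior to $\mathcal C$. Separation then gives $\alpha\ne0$ with $\alpha^\top x\ge0\ge\alpha^\top\bar x$ for all $x\in\mathcal C$. This forces $\alpha^\top X=0$ a.s., contrary to (R).

Hence $\bar x\pm\varepsilon\mathbf e_j\in\mathcal C$ for some $\varepsilon>0$ and all coordinate vectors $\mathbf e_j$. This gives $\varepsilon|B_j(v)|\le\varphi(v)+C(1+\|v\|)$ for every $j$, and the lemma follows. ∎

Let $K_s$ be the closed convex hull of $\{v\in\mathcal U_B:\|B(v)\|\le s\}$, and fix $s_0>0$ with $m(s_0)<1$.

**Lemma A.2.** *Almost surely, for all $s\ge s_0$,*
$$\Psi\le s\|X\|+\|Y\|\operatorname{dist}(U,K_s). \tag{A.2}$$
*Under (K), every point of $\mathcal U$ lies within $Cm(s)^{1/\kappa}$ of $K_s$, and almost surely, for all $s\ge s_0$,*
$$\Psi+\sigma(Y)-U^\top Y\le s\|X\|+C\|Y\|\,m(s)^{1/\kappa}. \tag{A.3}$$

*Proof.* By (2.1), $\Psi\le s\|X\|+(U-v)^\top Y$ whenever $\|B(v)\|\le s$. The right side is affine in $v$, so the inequality holds on $K_s$. This gives (A.2).

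Assume (K), and suppose that some point of $\mathcal U$ is at distance greater than $r$ from $K_s$. By separation, there is a unit vector $y$ for which $\{u:\sigma(y)-u^\top y\le r\}$ misses $K_s$. Hence $c\min(r,1)^\kappa\le m(s)$. Since $r\le\operatorname{diam}\mathcal U$, we get $r\le Cm(s)^{1/\kappa}$.

For (A.3), take $v\in K_s$ nearest to a maximizer of $u^\top Y$ over $\mathcal U$. ∎

### A.3. Proof of Theorem 2.3

*Step 1: under (T1), $\Psi^+$ and $\sigma(Y)-U^\top Y$ are integrable.* Add a large constant to the first component of $B$. By Lemma A.1 and compactness of $\mathcal U$, we may then assume that $\varphi\ge1$ and $\|B\|\le\Lambda\varphi$ for a constant $\Lambda$.

Fix $t\ge1$, and put $I=\mathrm E\min(\varphi(U),t)$. Since $|\Psi|\le\Lambda\varphi(U)\|X\|$,
$$I=\mathrm E\big[\min(1,t/\varphi(U))\,\Psi\big]\le\mathrm E\min(\Psi^+,\Lambda t\|X\|).$$
Markov's inequality gives $m(s)\le\Lambda I/s$ for $s\le\Lambda t$. Hence, for all $s\ge s_0$,
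$$\min(\Psi^+,\Lambda t\|X\|)\le s\|X\|+C\|Y\|(I/s)^{1/\kappa}.$$
For $s\le\Lambda t$ this follows from (A.3), and for larger $s$ it is trivial.

Choose $s=s_0+(\|Y\|/\|X\|)^qI^{1-q}$. Using $q/\kappa=1-q$, we obtain
$$I\le s_0\,\mathrm E\|X\|+CI^{1-q}\,\mathrm E\big(\|Y\|^q\|X\|^{1-q}\big).$$
Thus $I$ is bounded uniformly in $t$, and so $m(s)\le C/s$ for all $s>0$. Now (A.3) with $s=s_0+(\|Y\|/\|X\|)^q$ gives
$$\Psi+\sigma(Y)-U^\top Y\le s_0\|X\|+C\|Y\|^q\|X\|^{1-q}.$$
Since $\sigma(Y)\ge U^\top Y$, it follows that $\Psi^+$ is integrable. Also $\mathrm E(\Psi;\|B(U)\|\le t)\ge0$ for every $t$, so $\mathrm E\Psi^-\le\mathrm E\Psi^+$. Thus $\Psi$ is integrable, and the last display shows that $\sigma(Y)-U^\top Y$ is integrable.

*Step 2: under (M), $\Psi$ is integrable.* Relation (2.1) at a fixed $v$ shows that $\Psi^+$ is integrable. By Lemma A.1,
$$\mathrm E(\Psi;\|B(U)\|\le t)\ge-C\,\mathrm E(1+\|U\|)$$
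for all $t$. Hence $\Psi^-$ is integrable too.

*Step 3: optimality.* Let $V$ be admissible. Under (T1), assume also that it has finite cost in (2.2). Then $(U-V)^\top Y$ is integrable, so $B(V)^\top X$ has an integrable lower bound by (2.1). Admissibility gives
$$\mathrm E\big(B(V)^\top X;\,\|B(V)\|\le t\big)=\mathrm E\big(\Psi;\,\|B(U)\|\le t\big).$$
Letting $t\to\infty$ yields $\mathrm E\,B(V)^\top X=\mathrm E\Psi$. Consequently
$$\mathrm E\,(U-V)^\top Y=\mathrm E\,G(V)\ge0.$$
Thus every rank is optimal, and a rank exists by Theorem 2.1. Conversely, an optimal $V$ has $G(V)=0$ a.s., so it is a rank with the same potential $B$. ∎

### A.4. Proof of Theorem 2.2

Under (T1) or (M), part (i) was proved in Step 3 above. Assume now (T2) or (T3), with $\|X\|\le R$.

*Step 1: $s\,m(s)\to0$.* Put $\omega(\delta)=\delta^{1/\kappa}$ under (T2), and $\omega(\delta)=(\log(1/\delta))^{-1/2}$ under (T3). We use two facts.

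(a) For each $\varepsilon>0$ there is $A$ such that, for all small $\delta$ and all $s\geq s_0$ with $m(s)\le\delta$,
$$\mathrm P\big(\operatorname{dist}(U,K_s)>A\omega(\delta)\big)\le\varepsilon\delta.$$

(b) For each $c>0$, $\mathrm P\big(\|Y\|>c/(\delta\omega(\delta))\big)=o(\delta)$ as $\delta\to0$.

Fact (b) restates the tail assumption. Under (T2), fact (a) follows from Lemma A.2.

Under (T3) we use the Gaussian isoperimetric inequality [1]. With $\Phi$ the standard normal distribution function, it states that if $F_U(K)\ge\Phi(z)$, then the closed $r$-neighborhood of $K$ has measure at least $\Phi(z+r)$. Take $1-\Phi(z)=\delta$. Then $z\sim\sqrt{2\log(1/\delta)}$ and $1-\Phi(z+r)\le e^{-zr}\delta$, which gives (a).

Set $\delta=m(s)+1/s$, and let $s\to\infty$. By (A.2), the event $\Psi>2Rs$ implies $\|Y\|\operatorname{dist}(U,K_s)>R/\delta$. Facts (a) and (b) therefore give
$$\mathrm P(\Psi>2Rs)=o\big(m(s)+1/s\big). \tag{A.4}$$

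Next let $\Lambda=8R/c_0>1$. By Lemma A.1, we have $\varphi(U)\ge c_0\|B(U)\|/2$ on the event $\{\|B(U)\|>\Lambda s\}$, unless $1+\|U\|>cs$. The exception has probability $o(1/s)$.

Where this lower bound holds, $\Psi$ is at most $R\|B(U)\|$ and has conditional mean at least $c_0\|B(U)\|/2$. With conditional probability at least $c_0/(4R)$, it therefore exceeds $c_0\|B(U)\|/4>2Rs$. Thus
$$m(\Lambda s)\le C\,\mathrm P(\Psi>2Rs)+o(1/s).$$
By (A.4), the locally bounded function $h(s)=s\,m(s)$ satisfies
$$h(\Lambda s)\le o(1)\,(1+h(s)).$$
Iteration shows that $h$ is bounded. The same inequality then gives $h(s)\to0$.

*Step 2: comparison of two ranks.* Let $\bar U$ be another rank, with potential $\bar B$ and corresponding function $\bar G$ in (2.1). With $D=B-\bar B$,
$$Z:=(D(\bar U)-D(U))^\top X=G(\bar U)+\bar G(U)\ge0.$$
Let $D_t=D\,1\{\|D\|\le t\}$. Admissibility gives $\mathrm E(D_t(\bar U)-D_t(U))^\top X=0$, and the integrand is bounded by $2Rt$. Hence
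$$\mathrm E\big(Z;\ \|D(U)\|\le t,\ \|D(\bar U)\|\le t\big)\le4Rt\,\mathrm P(\|D(U)\|>t).$$
The right side tends to zero by Step 1, applied to both potentials. So $Z=0$ and $G(\bar U)=0$ a.s., which proves (i).

*Step 3: parts (ii) and (iii).* By (i), any two ranks are subgradients at $Y$ of the convex function
$$y\mapsto\sup_{v\in\mathcal U_B}\{v^\top y-B(v)^\top X\},$$
which is finite at $Y$. A proper convex function has at most one subgradient at Lebesgue-almost every point. Under (C) the ranks therefore coincide. Applying this to two copies of a rank that are conditionally independent given $(X,Y)$ shows that the rank is a function of $(X,Y)$.

Under (QL), part (i) says that every rank maximizes the strictly concave function $v\mapsto v^\top Y-B(v)^\top X$. Every rank therefore equals $U$. A second representation then has $(\bar\beta(U)-\beta(U))^\top X=0$ a.s. Under (L), independence and (R) give $\bar\beta(U)=\beta(U)$ a.s. ∎

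## Appendix B: Proofs for Section 3

The two ranks in Theorem 3.1(i) will differ by exchanges of mass along the edges of an infinite graph. We first construct the graph, then draw it in the cube, and then build convex potentials compatible with the exchanges. Constants do not depend on the vertex or the edge.

### B.1. A Weighted Graph

For $n\in\mathbb Z$ put
$$r_n=2^{-|n|-1},\qquad a_n=r_n^d,\qquad t_n=\frac{a_n}{a_{n-1}+a_n+a_{n+1}},\qquad b_n=\frac1{a_n}\Big(\cos\frac{2\pi n}3,\ \sin\frac{2\pi n}3\Big)^\top.$$
Define $j_n\in\mathbb R^2$ by $j_n^\top b_{n-1}=j_n^\top b_{n+1}=t_n$. Since $a_{n-1}b_{n-1}+a_nb_n+a_{n+1}b_{n+1}=0$, we have $j_n^\top b_n=t_n-1$.

The *edges* are the pairs $e=(n,m)$ with $m\in\{n+1,n+2\}$. In formulas involving $e$, the letters $n$ and $m$ always denote its initial and final vertices. Give each edge a vector $J_e$ and a weight $w_e$:
$$J_{(n,n+2)}=j_{n+1},\quad w_{(n,n+2)}=t_{n+1},\qquad J_{(n,n+1)}=-j_n-j_{n+1},\quad w_{(n,n+1)}=1-t_n-t_{n+1}.$$
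These have four properties.

- **(G1)** At each vertex $k$, the sum of $J_e$ over outgoing edges equals the sum over incoming edges. Both equal $-j_k$.
- **(G2)** $J_e^\top b_n=J_e^\top b_m=w_e\in(0,1)$. Positivity follows from $t_n<a_n/(a_n+a_{n+1})$ and $t_{n+1}<a_{n+1}/(a_n+a_{n+1})$.
- **(G3)** For every $N$, the three edges from $\{k\le N\}$ to $\{k>N\}$ have weights summing to 1.
- **(G4)** The vectors $\theta_e=J_e/a_n$ take finitely many values and span $\mathbb R^2$.

For (G4), note that $j_n/a_n$ depends only on $n$ modulo 3 and on the sign of $n$. Also, $j_2$ is a positive multiple of $j_1$ rotated by $2\pi/3$.

We write $c_e=w_e/a_n$.

### B.2. Drawing the Graph in the Cube

On $Q=(0,1)^d$ define
$$\ell(u)=\frac1d\sum_iu_i,\qquad \rho=\ell(1-\ell).$$
The function $\rho$ is concave and comparable to the distance to the two vertices $\mathbf 0,\mathbf 1$. In particular, $\operatorname{vol}\{\rho<r\}\le Cr^d$. We say that a smooth function $f$ on $Q$ has *order* $a$ if $\|\mathrm D^if\|\le C\rho^{-a-i}$ for $i=0,1,2$.

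Put $\tau_n=r_n$ for $n\le0$ and $\tau_n=1-r_n$ for $n\ge0$. Place vertex $n$ at
$$z_n=\tau_n\mathbf 1+(-1)^n\frac{r_n}2(\mathbf e_1-\mathbf e_2),$$
omitting the second term if $d=1$. Then $\ell(z_n)=\tau_n$ is strictly increasing. We identify $e$ with the segment $[z_n,z_m]$. Let $O_e$ be its open $\delta r_n$-neighborhood, where $\delta$ is a small constant.

*The case $d\ge2$.* The segments meet only at common endpoints. Indeed, exactly three of them cross the slab $\tau_n<\ell<\tau_{n+1}$. Two lie on opposite sides of the main diagonal in the plane of the drawing, and the third runs from one of these to the other.

Let $T_n$ be the union of the four closed half-segments at $z_n$. Near each of $\mathbf 0$ and $\mathbf 1$, the drawing is invariant under dilation by $1/4$. Hence there is $\delta_0>0$ such that $T_n$ is at distance at least $4\delta_0r_n$ from $\partial Q$ and from all segments not containing $z_n$.

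Take smooth cutoffs $\tilde\chi_n$ with values in $[0,1]$, equal to 1 within $\delta_0r_n$ of $T_n$ and to 0 beyond $2\delta_0r_n$, with $\|\mathrm D^i\tilde\chi_n\|\le Cr_n^{-i}$ for $i\le 2$. Set $\chi_n=\tilde\chi_n/\Xi(\sum_k\tilde\chi_k)$, where $\Xi$ is smooth and positive and $\Xi(t)=t$ for $t\ge1$. For small $\delta$, we have $\chi_n+\chi_m=1$ on $O_e$, and all other $\chi_k$ vanish there.

*The case $d=1$.* Take instead cutoffs $\chi_n$ equal to 1 within $r_n/8$ of $z_n$ and to 0 beyond $r_n/4$, with the same derivative bounds.

In both cases, the map
$$b=\ell\sum_n\chi_nb_n:\ Q\to\mathbb R^2$$
has order $d$. By (G2), $\theta_e^\top b=c_e\ell$ on $O_e$ if $d\ge2$. If $d=1$, this identity holds near both ends of $e$.

*Classes of edges.* Let $\operatorname{lg}t=\log_2(t/(1-t))$, $\nu=\operatorname{lg}\ell$, and $\lambda_i=(\ell+u_i)/2$. The linear forms $\lambda_1,\dots,\lambda_d$ are linearly independent. The ratios $\lambda_i/\ell$ and $(1-\lambda_i)/(1-\ell)$ lie in $[1/2,d]$. So there is $C_0$ with
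$$|\operatorname{lg}\lambda_i-\nu|\le C_0\ \text{ on }Q,\qquad |\nu-n|\le C_0\ \text{ on }O_e.$$
By (G4), we can divide the edges into finitely many classes $s=1,\dots,\bar s$ such that edges in class $s$ share a value $\theta_e=\theta_s$ and have initial vertices more than $12C_0$ apart.

For $d\ge2$, let $g_s=\theta_s^\top b$. For $d=1$, let $g_s=c_e\ell$ on each segment $e$ of class $s$, and $g_s=\theta_s^\top b$ elsewhere. In both cases $g_s$ is smooth of order $d$, and
$$g_s=c_e\ell\quad\text{on }O_e,\text{ for every }e\text{ in class }s. \tag{B.1}$$

### B.3. Convex Potentials

**Lemma B.1.** *Let $\gamma\ge0$. There are smooth functions $\phi_s$ of order $d+\gamma$, and an open ball $\mathbb B$ centered at 0, with the following properties.*

*(a) Both $\phi_s+g_s$ and $\phi_s-g_s$ have positive definite Hessians on $Q$.*

*(b) $\mathrm D^2\phi_s\ge c\rho^{-d-\gamma-2}I_d$ outside the sets $O_e$ of class $s$.*

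*(c) For $e=(n,m)$ in class $s$ and $v\in\mathbb B$,*
$$\nabla(\phi_s+g_s)(z_n+r_nv)=\nabla(\phi_s-g_s)(z_m+r_mv).$$

*Proof.* We combine three convex functions. Near $e$, use the coordinate $\hat u=(u-z_n)/r_n$, and put $h=(z_m-z_n)/r_n$ and $\alpha=r_m/r_n$. The pair $(h,\alpha)$ takes finitely many values, and $\ell(h)>0$. The first two functions depend on $e$ only through this pair.

*First function.* For a small $\varepsilon_0>0$, consider
$$P_0(\hat u)=-\ell(\hat u-h/2)+\frac{\varepsilon_0}2\|\hat u\|^2,\qquad P_1(\hat u)=\ell(\hat u-h/2)+\frac{\varepsilon_0}{2\alpha}\|\hat u-h\|^2.$$
Then $P_0>P_1$ near 0, and $P_1>P_0$ near $h$. Let
$$\Omega_e=\frac{P_0+P_1}2+\zeta\Big(\frac{P_0-P_1}2\Big)$$
be their usual smoothed maximum, where $\zeta$ is smooth and convex and $\zeta(t)=|t|$ outside a sufficiently small interval around 0.

Since $|\zeta'|\le1$, the Hessian of $\Omega_e$ is positive definite. Moreover, $\Omega_e=P_0$ near 0 and $\Omega_e=P_1$ near $h$. So, for small $v$,
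$$\nabla\Omega_e(v)=-\nabla\ell+\varepsilon_0v,\qquad \nabla\Omega_e(h+\alpha v)=\nabla\ell+\varepsilon_0v. \tag{B.2}$$

*Second function.* Choose a quadratic polynomial $\mathsf q$ with positive definite Hessian such that $\mathsf q<0$ on $[0,h]$ and $\{\mathsf q\le1\}$ lies in the open $\delta$-neighborhood of $[0,h]$. A large multiple of the defining function of a thin ellipsoid will do.

Let $\Gamma_e=\Theta\circ\mathsf q$, where $\Theta$ is smooth and convex, vanishes on $(-\infty,0]$, and has slope 1 on $[1,\infty)$. Then $\Gamma_e$ is convex and vanishes near $[0,h]$. Outside the $\delta$-neighborhood of $[0,h]$ it satisfies $\mathrm D^2\Gamma_e\ge cI_d$.

*Third function.* Let $\mathcal N_s$ be the set of initial vertices of class $s$. Choose a smooth $\vartheta_s:\mathbb R\to[0,1]$ that vanishes within $2C_0$ of $\mathcal N_s$ and equals 1 at distance at least $3C_0$ from it. Define
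$$F_s=\sum_{i=1}^df_s(\lambda_i),\qquad f_s''(t)=\vartheta_s(\operatorname{lg}t)\,(t(1-t))^{-d-\gamma-2},\qquad f_s(\tfrac12)=f_s'(\tfrac12)=0.$$
Then $F_s$ is convex, has order $d+\gamma$, and is affine on each $O_e$ of class $s$. Wherever $\operatorname{dist}(\nu,\mathcal N_s)\ge4C_0$, it satisfies $\mathrm D^2F_s\ge c\rho^{-d-\gamma-2}I_d$.

*Combination.* Let $\eta$ be a smooth cutoff equal to 1 on $[-5C_0,5C_0]$ and supported in $[-6C_0,6C_0]$. For $M\ge1$, set
$$\phi_s=M^2F_s+\sum_{e\text{ in class }s}\eta(\nu-n)\Big[Mr_n^{-d-\gamma}\,\Gamma_e(\hat u)+c_er_n\,\Omega_e(\hat u)\Big].$$
The summands have disjoint supports. On each support, $\rho$ is comparable to $r_n$ and $\hat u$ is bounded. Thus the sum has order $d+\gamma$ with constant $CM$, where $C$ does not depend on $M$.

Three regions cover $Q$.

1. On a set $O_e$ of class $s$, the cutoff equals 1 and $g_s$ is affine by (B.1). Hence $\mathrm D^2(\phi_s\pm g_s)>0$.
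2. Where $|\nu-n|<5C_0$ for some $e$ in class $s$, but outside $O_e$, all three terms are convex. The term $\Gamma_e$ gives $\mathrm D^2\phi_s\ge cM\rho^{-d-\gamma-2}I_d$.
3. Where $\operatorname{dist}(\nu,\mathcal N_s)\ge4C_0$, we have $\mathrm D^2\phi_s\ge(cM^2-CM)\rho^{-d-\gamma-2}I_d$.

Since $\|\mathrm D^2g_s\|\le C\rho^{-d-2}$, properties (a) and (b) hold for large $M$.

For a small ball $\mathbb B$, (B.1) and (B.2) show that both sides of (c) equal $M^2\nabla F_s+c_e\varepsilon_0v$, where $\nabla F_s$ is constant on $O_e$. ∎

Shrinking $\mathbb B$, we may assume that the balls $\mathbb B_k=z_k+r_k\mathbb B$ are disjoint, have radius at most $r_k/16$, and lie in $O_e$ for every edge $e$ at $k$. Their volumes are proportional to $a_k$.

### B.4. Proof of Theorem 3.1(i)

Take $\gamma=0$, and let $W$ be uniform on $\mathbb B$. We define the law of $(X,U,\bar U)$, with $X\in\mathbb R\times\mathbb R^{\bar s}\times\mathbb R^2$, as a mixture. Each edge $e=(n,m)$ of class $s$ contributes four components, each with probability $\varepsilon a_n$:

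| $X$ | $U$ | $\bar U$ |
|---|---|---|
| $(1,\mathbf e_s,\theta_s)$ | $z_n+r_nW$ | $z_m+r_mW$ |
| $(1,\mathbf e_s,-\theta_s)$ | $z_m+r_mW$ | $z_n+r_nW$ |
| $(1,-\mathbf e_s,0)$ | $z_n+r_nW$ | $z_n+r_nW$ |
| $(1,-\mathbf e_s,0)$ | $z_m+r_mW$ | $z_m+r_mW$ |

These components give $U$ and $\bar U$ the same measure. It is uniform on each $\mathbb B_k$, with mass at most $C\varepsilon a_k$. For small $\varepsilon>0$ it is dominated by Lebesgue measure on $Q$. We assign the remainder of Lebesgue measure to a final component, on which $X=(1,0,0)$ and $U=\bar U$.

*Admissibility.* Both $U$ and $\bar U$ are uniform on $Q$, and they differ with positive probability. Outside the balls $\mathbb B_k$ we have $X=(1,0,0)$.

Given $U=u\in\mathbb B_k$, the middle block of $X$ has mean zero, because the contributions of each edge cancel. The mean of the last block is proportional to
$$\sum_{e\text{ out of }k}J_e-\sum_{e\text{ into }k}J_e,$$
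which is zero by (G1). The same computation, with the last sign reversed, applies to $\bar U$. Thus both vectors are admissible. Condition (R) follows from (G4).

*Representations for $d\ge2$.* Let $\varphi$ be a large multiple of the function obtained from the definition of $F_s$ by taking $\vartheta_s\equiv1$. Then $\varphi$ and all the functions $2\varphi-\phi_s$ have positive definite Hessians. Define
$$B=(\varphi,\ \phi_1-\varphi,\dots,\phi_{\bar s}-\varphi,\ b),\qquad \bar B=(\varphi,\ \phi_1-\varphi,\dots,\phi_{\bar s}-\varphi,\ -b).$$
Put $\beta=\mathrm DB$, $\bar\beta=\mathrm D\bar B$ and $Y=\beta(U)^\top X$.

For each value $x$ of $X$, the functions $B^\top x$ and $\bar B^\top x$ are among $\varphi$, $2\varphi-\phi_s$ and $\phi_s\pm g_s$. All of these have positive definite Hessians.

We also have $Y=\bar\beta(\bar U)^\top X$. In the first two rows of the table this is Lemma B.1(c). In the other components, $U=\bar U$ and $B^\top X=\bar B^\top X$. Thus both representations satisfy (QL). In the first two rows,
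$$(\beta(U)-\bar\beta(U))^\top X=\pm2c_e\nabla\ell\ne0.$$

*Density and tail.* Given $X$, the vector $U$ has a density and $Y$ is its image under a diffeomorphism. This gives (C). Finally, $\|Y\|\le C\rho(U)^{-d-1}$, so
$$\mathrm P(\|Y\|>t)\le\operatorname{vol}\{\rho<(C/t)^{1/(d+1)}\}\le Ct^{-d/(d+1)}.$$

*The case $d=1$.* The difference $g_s-\theta_s^\top b$ is supported on the segments of class $s$. It is bounded by $C/r_n$ on such a segment, and it vanishes within $r_k/8$ of each end $z_k$. A sum of bump functions therefore gives a smooth $\zeta_s\ge|g_s-\theta_s^\top b|$ of order 1 that vanishes on the balls $\mathbb B_k$ at those ends.

Use $\phi_s+\zeta_s$ in place of $\phi_s$ in the choice of $\varphi$ and in $B,\bar B$. Then
$$\phi_s+\zeta_s\pm\theta_s^\top b\ \ge\ \phi_s\pm g_s,$$
with equality on the balls at the ends of the edges of class $s$. The right side is convex, so (2.1) holds for both $(U,B)$ and $(\bar U,\bar B)$. Condition (C) and the tail bound follow as before. ∎

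### B.5. Proof of Theorem 3.1(ii)

Choose $\gamma\in(0,1]$ with $a<d/(d+1+\gamma)$, and take $\phi_s$ from Lemma B.1. Let $S$, $\xi$ and $U$ be independent and uniform on $\{1,\dots,\bar s\}$, $\{-1,1\}$ and $Q$, respectively. Let $X$ consist of an intercept, the indicators of all values of $S$ but one, and the vector $\xi\theta_S$. Put
$$Y=\nabla\phi_S(U).$$
Conditions (R), (C) and (L) hold, with zero coefficient on $\xi\theta_S$. Since $\|Y\|\le C\rho(U)^{-d-\gamma-1}$, we have $\mathrm E\|Y\|^a<\infty$.

We shall obtain a second rank by perturbing this law near the two vertices $\mathbf 0,\mathbf 1$ and passing to the limit. Write
$$\Delta_s(v,u)=\phi_s(v)-\phi_s(u)-(v-u)^\top\nabla\phi_s(u)\ge0.$$

*Step 1: perturbed laws.* Let $\mu_N$ be uniform on $\{\rho>cr_N\}$, where $c$ is small enough that this set contains all $\mathbb B_k$ with $|k|\le N$. Let $\Pi_N$ be the law of $(S,\xi,U)$ with $\mu_N$ in place of the law of $U$.

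For $e=(n,m)$ in class $s$, define the signed measures
$$\pi_{e,n}=\varepsilon a_n\,\delta_s\otimes(\delta_1-\delta_{-1})\otimes\operatorname{Unif}(\mathbb B_n),\qquad \pi_{e,m}=-\varepsilon a_n\,\delta_s\otimes(\delta_1-\delta_{-1})\otimes\operatorname{Unif}(\mathbb B_m),$$
where $\delta_s,\delta_{\pm1}$ are point masses. Form $\Pi_N^*$ by adding to $\Pi_N$ all the $\pi_{e,k}$ with $|k|\le N$. Form $\Pi_N^\circ$ by adding only those for which the other end of $e$ lies outside $[-N,N]$.

For a small $\varepsilon>0$, independent of $N$, both are probability measures bounded below by $\Pi_N/2$. Both give the first and third coordinates the same joint law as $\Pi_N$ does.

Let $(S_N,\xi_N,U_N)\sim\Pi_N^\circ$, and define $(X_N,Y_N)$ from it by the formulas above. Each $Y_N$ is bounded, and each $X_N$ satisfies (R). Moreover, $(S_N,\xi_N,U_N)\to(S,\xi,U)$ in total variation.

*Step 2: a bound on the cost.* We can pass from $\Pi_N^\circ$ to $\Pi_N^*$ without changing the first two coordinates. For each edge with both ends in $[-N,N]$, move mass $\varepsilon a_n$ with label $(s,-1)$ from $\mathbb B_n$ to $\mathbb B_m$, and the same mass with label $(s,1)$ from $\mathbb B_m$ to $\mathbb B_n$. Use the correspondence $z_n+r_nv\leftrightarrow z_m+r_mv$. Enough mass is available when $\varepsilon$ is small.

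The resulting vector $V_N^*$ is admissible for $X_N$ and $\mu_N$, by (G1). For corresponding points $u\in\mathbb B_n$ and $u'\in\mathbb B_m$, Lemma B.1(c) and (B.1) give
$$\Delta_s(u,u')+\Delta_s(u',u)=2c_e\,\ell(u'-u)\le Cr_n/a_n.$$
Therefore $\mathrm E\Delta_{S_N}(V_N^*,U_N)\le C\sum_nr_n\le C$.

Let $V_N$ be a rank for $(X_N,Y_N)$ and $\mu_N$. By Theorem 2.3(ii), it maximizes $\mathrm E\,V^\top Y_N$. Every admissible $V$ is independent of $S_N$, so $\mathrm E\phi_{S_N}(V)$ does not depend on $V$. Thus $V_N$ minimizes $\mathrm E\Delta_{S_N}(V,U_N)$, and
$$\sup_N\mathrm E\,\Delta_{S_N}(V_N,U_N)<\infty. \tag{B.3}$$

*Step 3: a discrepancy that persists.* Put
$$Z_N=\xi_N\big(g_{S_N}(U_N)-g_{S_N}(V_N)\big).$$
Since $g_s=\theta_s^\top b$, admissibility gives $\mathrm E\,\xi_Ng_{S_N}(V_N)=0$.

By (B.1), the function $\xi g_s(u)$ has integral $2\varepsilon w_e\tau_n$ against $\pi_{e,n}$ and $-2\varepsilon w_e\tau_m$ against $\pi_{e,m}$. Its integral against $\Pi_N$ is zero. Only the three edges entering $[-N,N]$ and the three edges leaving it occur in $\Pi_N^\circ$. The relevant values of $\tau_k$ tend to 0 for the former and to 1 for the latter. Hence, by (G3),
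$$\mathrm EZ_N\to2\varepsilon. \tag{B.4}$$

*Step 4: uniform integrability.* We claim that, for $u,v\in Q$,
$$|g_s(u)-g_s(v)|\le CH+C\sqrt{H\,\Delta_s(v,u)},\qquad H=\rho(u)^{\gamma/2-d}+\rho(v)^{\gamma/2-d}. \tag{B.5}$$
Let $\rho_*=\min(\rho(u),\rho(v))$. By concavity, $\rho\ge\rho_*$ on the segment $[u,v]$. Parametrize this segment by the distance $t$ to $v$, and integrate $\|\nabla g_s\|$ over three parts.

First, each $O_e$ of class $s$ that meets the segment has $r_n\ge c\rho_*$ and contributes at most $Cr_n^{1-d}$, by (B.1). As $d\ge2$, these contributions sum to at most $C\rho_*^{1-d}\le CH$.

Second, the part $t\le\rho_*^2$ contributes at most $C\rho_*^{1-d}\le CH$, because $g_s$ has order $d$.

Let $A$ be the remaining part. Taylor's formula and Lemma B.1(b) give $\Delta_s(v,u)\ge c\int_At\rho^{-d-\gamma-2}dt$. By the Cauchy–Schwarz inequality,
$$\int_A\rho^{-d-1}dt\le\Big(\int_At\rho^{-d-\gamma-2}dt\Big)^{1/2}\Big(\rho_*^{\gamma-d}\int_{\rho_*^2}^{\sqrt d}\frac{dt}t\Big)^{1/2}\le C\sqrt{H\,\Delta_s(v,u)}.$$
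This proves (B.5).

The function $\rho^{\gamma/2-d}$ is integrable on $Q$, and $U_N,V_N$ have uniformly bounded densities. So the variables $H_N=H(U_N,V_N)$ are uniformly integrable. By (B.3) and (B.5), for every event $\mathcal E$,
$$\mathrm E(|Z_N|;\mathcal E)\le C\,\mathrm E(H_N;\mathcal E)+C\sqrt{\mathrm E(H_N;\mathcal E)}.$$
Hence the $Z_N$ are uniformly integrable.

*Step 5: conclusion.* Along a subsequence, $(S_N,\xi_N,U_N,V_N)$ converges in law to some $(S,\xi,U,V)$. By Theorem 2.1(ii), $V$ is a rank for $(X,Y)$. Uniform integrability and (B.4) give
$$\mathrm E\,\xi\big(g_S(U)-g_S(V)\big)=2\varepsilon>0.$$
Hence $\mathrm P(V\ne U)>0$. ∎
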